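\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algcompatible}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator{\Descend}{Descend}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Rates of Frank-Wolfe Methods\\ for Non-Convex Objectives in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a restarted Frank-Wolfe method improves polynomially on the $O(1/\sqrt t)$ rate for non-convex objectives, on every compact convex subset of $\R^d$. For a Lipschitz gradient and fixed $d\ge4$, it reaches a gap of $\tO(t^{-1/2-1/(d-1)})$ with $t$ gradient evaluations and linear minimizations in total. Tuned differently, it reaches $\tO(t^{-1-2/(d-2)})$ with $t$ linear minimizations, which is faster than $1/t$. Randomization improves these rates to $\tO(t^{-1/2-2/d})$ and $\tO(t^{-1-4/(d-1)})$. The bounds are affine invariant, and all four exponents are optimal for $d\ge7$. A finite curvature constant alone already gives a polynomial improvement in both counts.
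\end{abstract}

\section{Introduction}
We look for approximate stationary points of
\begin{equation}\label{eq:problem}
\min_{x\in\M} f(x),
\end{equation}
where $\M\subset\R^d$ is compact and convex, and $f$ is continuously differentiable but need not be convex. We are given a point $x^{(0)}\in\M$ and two oracles. The \emph{first-order oracle} (FO) returns $f(x)$ and $\nabla f(x)$ for $x\in\M$. The \emph{linear minimization oracle} returns some $\LMO(r)\in\arg\min_{s\in\M}\ip{r}{s}$, and it is our only access to $\M$. Progress is measured by the Frank-Wolfe (FW) gap
\[
g(x):=\max_{s\in\M}\ip{\nabla f(x)}{x-s},
\]
which is non-negative and vanishes exactly at the stationary points of~\eqref{eq:problem}.

The algorithm of \citet{FW} calls each oracle once per iteration. \citet{LJ} proved that its iterates satisfy
\begin{equation}\label{eq:old}
\min_{0\le j\le t}g(x^{(j)})\le\frac{\max\{2h_0,C\}}{\sqrt{t+1}},
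\end{equation}
where $h_0=f(x^{(0)})-\min_\M f$ and $C$ bounds the curvature constant of $f$. A gap of $\epsilon$ thus costs $O(\epsilon^{-2})$ calls to each oracle.

In this paper we lower this exponent in every fixed dimension (Theorem~\ref{thm:upper}) and give matching lower bounds (Theorem~\ref{thm:lower}). For a Lipschitz gradient, the cost of a gap of $\epsilon$ is as follows, up to logarithms:
\begin{center}
\begin{tabular}{lll}
\toprule
 & FO and LMO calls together & LMO calls\\
\midrule
bound~\eqref{eq:old} & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
deterministic & $\epsilon^{-2(d-1)/(d+1)}$ \ (optimal for $d\ge4$) & $\epsilon^{-(d-2)/d}$ \ (optimal for $d\ge5$)\\
randomized & $\epsilon^{-2d/(d+4)}$ \ (optimal for $d\ge6$) & $\epsilon^{-(d-1)/(d+3)}$ \ (optimal for $d\ge7$)\\
\bottomrule
\end{tabular}
\end{center}
The exponents for the total count were known for FO calls on a cube \citep{BM,OPW}. We show that they hold on every convex body, even one that must be discovered through its LMO. The LMO exponents are new, as far as we know. They are smaller than one: the LMO exponent in dimension $d$ is \emph{half} the FO exponent in dimension $d-1$.

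Algorithm~\ref{alg} outlines the method. It places a grid over $\M$ and uses two subroutines, defined in the next section. \emph{Probing} a grid cell approximately minimizes $f$ on the feasible part of the cell, to an accuracy $h$. The call $\Descend(x,\Delta)$ takes FW-type steps from $x$ until $f$ has dropped by more than $\Delta$. If it certifies a gap of at most $\epsilon$ on the way, the whole algorithm stops and returns that point.

\begin{algorithm}[t]
\caption{Frank-Wolfe with restarts from a grid (``best'' means smallest $f$)}\label{alg}
\begin{algorithmic}[1]
\STATE Choose coordinates with $\M\subseteq[-1,1]^d$, split this cube into $N^d$ cells, and let $x:=x^{(0)}$
\STATE Build the inner polytope $P$ of Lemma~\ref{lem:probe}
\STATEx \textbf{Option I (deterministic).} Let $B:=[-1,1]^d$ and repeat:
\STATE \quad Choose a wall $W$ that splits $B$, and probe a layer of cells along it (all of $B$ if $B$ is small)
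\STATE \quad Let $x'$ be the best of $x$ and the returned points that lie in $B$
\STATE \quad Let $x:=\Descend(x',2h)$, and replace $B$ by the side of $W$ that contains $x$
\STATEx \textbf{Option II (randomized).}
\STATE \quad Probe each cell independently with probability $q$
\STATE \quad Let $x'$ be the best of $x$ and the returned points, and let $x:=\Descend(x',3h)$\label{line:first}
\STATE \quad Probe a cell containing $x$. Whenever a probe in this line returns a point of value at most $f(x)+2h$, probe all cells touching that cell (each cell at most once)\label{line:explore}
\STATE \quad Let $x''$ be the best of $x$ and the points from line~\ref{line:explore}, and run $\Descend(x'',h)$
\end{algorithmic}
\end{algorithm}

\section{Results}
We first define the constants in our bounds, all of which are affine invariant. Write $D_f(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$, and let $\|\cdot\|_\M$ be the norm whose unit ball is $\M-\M$. The \emph{curvature constant} used in~\eqref{eq:old} and a two-sided version of it are
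\[
C_f:=\sup_{x,s\in\M,\ \gamma\in(0,1]}\frac{2D_f(x+\gamma(s-x),x)}{\gamma^2},
\qquad
\bar C_f:=\sup_{x\ne y\in\M}\frac{2|D_f(y,x)|}{\|y-x\|_\M^2}.
\]
If $\nabla f$ is $L$-Lipschitz for some norm, then $C_f\le\bar C_f\le L\diam(\M)^2$, with the diameter taken in that norm. We also use a known bound
\[
G\ge\max_{x,y,z\in\M}\ip{\nabla f(x)}{y-z};
\]
the maximum is finite by compactness. Throughout, $|\cdot|$ is the Euclidean norm, and $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend only on $d$. A tilde also hides powers of $\log(2+(C+G)/\epsilon)$. We assume that $\M$ has non-empty interior and that $d\ge4$.\footnote{In other cases, the normalization below finds the affine hull of $\M$, since it detects directions of zero width. One can work in this hull and, if needed, add dummy coordinates ranging over a cube. This changes neither the gap nor the constants.}

\begin{theorem}[Convergence in fixed dimension]\label{thm:upper}
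Suppose that a constant $C$ is given such that either
\[
\text{(a) } C\ge\bar C_f,\ \text{and then set }\alpha:=2;
\qquad\text{or}\qquad
\text{(b) } C\ge\max\{C_f,G\},\ \text{and then set }\alpha:=1.
\]
Let $0<\epsilon\le C$ and $X:=C/\epsilon$. Every run of Algorithm~\ref{alg} returns a point $x\in\M$ with $g(x)\le\epsilon$. The parameters $N$ and $q$ can be chosen to give either of the following costs, which are in expectation for Option~II.
\begin{enumerate}
\item[(i)] $\tO\big(X^{2k/(k+\alpha)}\big)$ FO and LMO calls in total, where $k=d-1$ for Option~I and $k=d/2$ for Option~II.
\item[(ii)] $\tO\big(X^{k/(k+\alpha)}\big)$ LMO calls and $\tO\big(X^{1+k/(k+\alpha)}\big)$ FO calls, where $k=d-2$ for Option~I and $k=(d-1)/2$ for Option~II.
\end{enumerate}
\end{theorem}

Case (a) gives the table in the introduction. Case (b) covers every problem to which~\eqref{eq:old} applies. In both cases, tuning (ii) has an LMO exponent below one and, in the same run, an FO exponent below two.

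The theorem counts oracle calls and not arithmetic, and the constants in our proof grow at least exponentially with $d$. It therefore concerns high accuracy in a fixed dimension. Alternating oracle calls with the standard FW algorithm also preserves the dimension-free guarantee~\eqref{eq:old}, at twice the cost.

The idea of the proof is that the two oracles have different prices in both parts of the algorithm. Lowering $f$ by $h$ costs about $Ch/\epsilon^2$ FO calls, but only about $h/\epsilon$ LMO calls. Probing a cell may cost FO calls anywhere in $\M$, but costs LMO calls only near the boundary of $\M$, which has dimension $d-1$. The grid search finds a starting point from which a descent can lower $f$ by at most $h\approx C/N^\alpha$. We then choose $N$ to balance search against descent.

\paragraph{Normalization.}
We use the construction of \citet{BH}. Translate $v_0:=x^{(0)}$ to the origin. For $i=1,\dots,d$, pick $u_i\ne0$ orthogonal to $v_1,\dots,v_{i-1}$, find a maximizer $v_i$ of $|\ip{u_i}{\cdot}|$ on $\M$ with two LMO calls, and rescale $u_i$ so that $\ip{u_i}{v_i}=1$. From now on we use the coordinates $(\ip{u_i}{x})_i$. Then $\M\subseteq[-1,1]^d$, and $v_1,\dots,v_d$ form a triangular matrix with unit diagonal. The simplex $\conv\{v_0,\dots,v_d\}$ has volume $1/d!$ and lies in the cube, so it contains a ball of radius $\Omega(1)$ around its centroid $\bar v$. Hence $\|\cdot\|_\M=O(|\cdot|)$, and in both cases of the theorem
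\begin{equation}\label{eq:lin}
|D_f(y,x)|=O(C|y-x|^\alpha)\qquad\text{for all }x,y\in\M.
\end{equation}

\begin{lemma}[Descent]\label{lem:descend}
Let $C\ge C_f$ be positive and let $\epsilon>0$. There is a known $\ell\ge1$, with $\ell=O(\log(2+G/\epsilon))$, and a deterministic procedure $\Descend(x_0,\Delta)$ which, for $x_0\in\M$ and $\Delta\ge0$, returns either
\begin{itemize}
\item a point of $\M$ with gap at most $\epsilon$, or
\item a point $x^+$ with $f(x^+)<f(x_0)-\Delta$, joined to $x_0$ by a path in $\M$ on which $f\le f(x_0)+\ell\epsilon$.
\end{itemize}
It makes $O(\ell+\Delta/\epsilon)$ LMO calls and $O\big((1+C/\epsilon)(\ell+\Delta/\epsilon)\big)$ FO calls.
\end{lemma}

\begin{proof}
We store the LMO answers in a finite set $S\subset\M$, initially $\{x_0,v_0,\dots,v_d\}$. For $x$ in the interior of $\conv S$, define
\[
K_S(x):=\{u:\ip{u}{s-x}\le1\ \ \forall s\in S\},\qquad
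\phi_S(x):=\frac1{d+1}\log\frac{\vol K_S(x)}{\vol\{u:\|u\|_1\le1/2\}} .
\]
Up to normalization, $\phi_S$ is the universal barrier of \citet{NN}. It is non-negative because $\M\subseteq[-1,1]^d$, and it can only decrease when $S$ grows. For interior points $x$ and $y$, the map $u\mapsto u/(1+\ip{u}{y-x})$ is a bijection from $K_S(y)$ to $K_S(x)$. Changing variables gives
\[
\vol K_S(x)=\int_{K_S(y)}(1+\ip{u}{y-x})^{-(d+1)}\,du .
\]
The integrand is log-convex in $x$, so $\phi_S$ is convex. Differentiating at $x=y$ shows that $\nabla\phi_S(y)$ is the centroid of $K_S(y)$. Jensen's inequality then gives
\begin{equation}\label{eq:jensen}
\phi_S(y)-\phi_S(x)\le\log\big(1+\ip{\nabla\phi_S(y)}{y-x}\big).
\end{equation}

\emph{The procedure.} Set
\[
\mu:=\frac\epsilon4,\qquad \kappa:=\frac{2^{-d}}{e(d+1)},\qquad \gamma:=\kappa\min\Big\{1,\frac\mu C\Big\},\qquad \tau:=\frac{\epsilon}{G+\epsilon}.
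\]
Start at $x:=(1-\tau)x_0+\tau\bar v$ and repeat these steps.
\begin{enumerate}
\item Call the FO at $x$ and let $p:=\nabla f(x)$. If $f(x)<f(x_0)-\Delta$, return $x^+:=x$.
\item Let $y$ minimize $\ip{p}{\cdot}+\mu\phi_S$ over $x+\gamma(\conv S-x)$, which is a compact subset of the interior of $\conv S$. Put $c:=\nabla\phi_S(y)$, $r:=p+\mu c$ and $\theta:=\ip{r}{x-y}/\gamma$.
\item If $\theta\le\mu$, call $s:=\LMO(p)$. Return $x$ if $\ip{p}{x-s}\le\epsilon$, and otherwise add $s$ to $S$.
\item Replace $x$ by $y$.
\end{enumerate}

\emph{Progress in one iteration.} We track the potential $F:=f(x)+\mu\phi_S(x)\ge f(x)$. The optimality condition in step~2 reads
\begin{equation}\label{eq:opt}
\ip{-r}{s'-x}\le\theta\qquad\text{for all }s'\in\conv S.
\end{equation}
In particular $\theta\ge0$. Put $b:=\ip{c}{y-x}$, so that $\ip{p}{y-x}=-\gamma\theta-\mu b$. The definition of $C_f$ gives $D_f(y,x)\le\gamma^2C/2\le\gamma\kappa\mu/2$. By~\eqref{eq:jensen}, moving from $x$ to $y$ with $S$ unchanged therefore changes $F$ by at most
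\begin{equation}\label{eq:step}
-\gamma\theta-\mu\big(b-\log(1+b)\big)+\gamma\kappa\mu/2 .
\end{equation}
The first two terms are non-positive. If $\theta>\mu$, then $F$ drops by at least $\gamma\mu/2$.

Now suppose that the LMO is called and the procedure does not stop. We claim that $F$ drops by at least $\kappa\mu/2$. If $b\ge1$, this follows from~\eqref{eq:step}, since $b-\log(1+b)\ge1-\log2>\kappa$. If $b<1$, then
\begin{equation}\label{eq:cut}
\ip{-p}{s-y}=\ip{p}{x-s}-\gamma\theta-\mu b>4\mu-\mu-\mu=2\mu .
\end{equation}
Let $K$ be $K_S(y)$ before $s$ is added, and let $a:=-r/\mu$. By~\eqref{eq:opt}, we have $\ip{-r}{s'-y}\le\theta-\gamma\theta\le\mu$ for all previously stored $s'$, so $a\in K$. The body $(a+K)/2$ thus lies in $K$. It has volume $2^{-d}\vol K$ and centroid $(a+c)/2=-p/(2\mu)$. By~\eqref{eq:cut}, this centroid violates the new constraint $\ip{u}{s-y}\le1$.

A half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume \citep{Gr}. So adding $s$ removes at least a fraction $2^{-d}/e$ of $K$, and lowers $\phi_S(y)$ by at least $\kappa$. Together with~\eqref{eq:step}, this proves the claim.

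\emph{Conclusion.} On the segment from $x_0$ to the first iterate we have $f\le f(x_0)+\epsilon$. A ball of radius $\Omega(\tau)$ around that iterate lies in $\conv S$, so $\phi_S\le\log(1/\tau)+O(1)$ there. Hence the initial potential is at most $f(x_0)+(\ell-1)\epsilon$, for an $\ell$ as in the statement. The potential decreases at every iteration.

On a segment $[x,y]$, the convex function minimized in step~2 is at most its value at $x$. The curvature bound then gives $f\le F+\gamma^2C/2\le F+\epsilon$ on the segment, where $F$ is the potential at $x$. This proves the statement about the path.

Finally, $F\ge f(x_0)-\Delta$ whenever step~1 does not return. Each completed iteration lowers $F$ by at least $\gamma\mu/2$, and by at least $\kappa\mu/2$ if it calls the LMO. Dividing $\Delta+\ell\epsilon$ by these amounts gives both counts.
\end{proof}

Lemma~\ref{lem:descend} also solves auxiliary convex problems. Let $\varphi$ be an explicitly known convex function with Lipschitz gradient, and let $G_\varphi$ be its analogue of $G$. Every feasible point is $G_\varphi$-optimal, and the gap of a convex function bounds its suboptimality. Apply the lemma to $\varphi$ from a $2\delta$-optimal point, with tolerance $\delta$ and $\Delta=2\delta$. The second outcome is impossible, so we obtain a $\delta$-optimal point. By repeated halving,
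\begin{equation}\label{eq:convex}
\text{$\varphi$ can be minimized on $\M$ to accuracy $\delta$ with $O(\log^2(2+G_\varphi/\delta))$ LMO calls,}
\end{equation}
and without any FO call to $f$.

Next, split $[-1,1]^d$ into $N^d$ closed cubic cells of side $2/N$, where $N\le2X$. Two cells \emph{touch} if they intersect. For a cell $Q$, let $f_Q:=\min_{Q\cap\M}f$, with $f_Q:=+\infty$ if $Q$ misses $\M$.

\begin{lemma}[Probing]\label{lem:probe}
There is a known $h\ge\ell\epsilon$, with $h=\ell\epsilon+O(CN^{-\alpha})$, for which the following holds. After $\tO(N^{(d-1)/2})$ LMO calls, we can mark some cells as \emph{boundary cells} so that:
\begin{enumerate}
\item Any box of cells whose sides are at most $n$ cells long contains $O(n^{d-1})$ boundary cells.
\item Any cell $Q$ can be probed with at most two FO calls. The probe makes $\tO(1)$ LMO calls if $Q$ is a boundary cell, and none otherwise.
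\item A probe either reports correctly that $Q$ misses $\M$, or returns a point $x_Q\in\M$ lying in a cell that touches $Q$, together with $f(x_Q)$. If $Q$ meets $\M$, then $f\le f_Q+h$ on a segment from a point of $Q\cap\M$ to $x_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{An inner polytope.} We use the construction of \citet{BI}. Take an $N^{-1/2}$-net of the sphere of radius $\sqrt d+1$ about the origin, with $O(N^{(d-1)/2})$ points. By~\eqref{eq:convex} applied to the squared distance, we can find for each net point a point of $\M$ within $1/(2N)$ of its projection on $\M$. Let $P\subseteq\M$ be the convex hull of these points.

Let $u$ be a unit vector and let $s$ maximize $\ip{u}{\cdot}$ on $\M$. Some point $y=s+\lambda u$ with $\lambda\ge1$ lies on the sphere. Let $y'$ be the nearest net point and $s'$ its projection on $\M$. Since $\ip{y'-s'}{s-s'}\le0$,
\[
\ip{u}{s-s'}\le\ip{y-s}{s-s'}\le\ip{y-y'}{s-s'}-|s-s'|^2\le\tfrac14|y-y'|^2\le\tfrac1{4N}.
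\]
The support functions of $\M$ and $P$ thus differ by at most $1/N$ on unit vectors. So every point of $\M$ is within $1/N$ of $P$.

\emph{Boundary cells.} Mark the cells that are within $1/N$ of $P$ but not contained in $P$. Given a box as in item~1, enlarge it by $1/N$ on every side to obtain a box $B'$. Each of its marked cells is within $1/N$ of a point of $\partial P\cap B'$, and such a point lies in $\partial(P\cap B')$. Following an outer normal shows that every point of $\partial(P\cap B')$ is the projection on $P\cap B'$ of a point of $\partial B'$. Projection is $1$-Lipschitz, so $\partial(P\cap B')$ is covered by $O(n^{d-1})$ balls of radius $1/N$. This proves item~1.

\emph{The probe.} A cell farther than $1/N$ from $P$ misses $\M$. If $Q\subseteq P$, call the FO at the center $z$ of $Q$, and let $x_Q$ minimize $\ip{\nabla f(z)}{\cdot}$ on $Q$. For a boundary cell, use~\eqref{eq:convex} twice. First minimize $\dist(\cdot,Q)^2$ on $\M$ to accuracy $N^{-2}$, and call the result $z$. Then minimize
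\[
\ip{\nabla f(z)}{\cdot}+(G+\epsilon)N^2\dist(\cdot,Q)^2
\]
on $\M$ to accuracy $\epsilon$, and call the result $x_Q$.

Suppose that $Q$ meets $\M$, and let $x^*\in Q\cap\M$ attain $f_Q$. Comparing with $x^*$ in these minimizations gives
\[
\dist(z,Q)\le1/N,\qquad \dist(x_Q,Q)\le1/N,\qquad \ip{\nabla f(z)}{x_Q-x^*}\le\epsilon.
\]
So if either distance exceeds $1/N$, we may report that $Q$ misses $\M$. Otherwise we return $x_Q$, which lies in a cell touching $Q$. If $Q$ meets $\M$, every $w\in[x^*,x_Q]$ satisfies $|w-z|=O(1/N)$, and~\eqref{eq:lin} yields
\[
f(w)-f(x^*)=\ip{\nabla f(z)}{w-x^*}+D_f(w,z)-D_f(x^*,z)\le\epsilon+O(CN^{-\alpha}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each call to $\Descend$ in Algorithm~\ref{alg} has $\Delta\le3h$. It therefore makes $\tO(1+X/N^\alpha)$ LMO calls and $\tO(X+X^2/N^\alpha)$ FO calls. Along its path, $f$ exceeds its starting value by at most $h$.

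\emph{Option I.} This follows the cut-and-flow scheme of \citet{BM}, with walls placed so as to meet few boundary cells. Let $n$ be the length, in cells, of the longest side of the current box $B$. If $n\le3$, we probe all cells of $B$. Otherwise, number the layers of cells along that side from $1$ to $n$. Among the layers $j\in[n/4,3n/4]$, we probe one with the fewest boundary cells, and let $W$ be the wall between layers $j$ and $j+1$. There are at least $n/4$ candidates. By Lemma~\ref{lem:probe}, the chosen layer contains $O(n^{d-2})$ boundary cells among its at most $n^{d-1}$ cells.

Let $\partial B$ denote the boundary of $B$ relative to $[-1,1]^d$. We maintain the invariant
\begin{equation}\label{eq:inv}
x\in B\cap\M\qquad\text{and}\qquad f>f(x)+h\ \text{ on }\partial B\cap\M.
\end{equation}
It holds initially, since $\partial B$ is then empty. We claim that every cell $Q$ probed in a round satisfies
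\begin{equation}\label{eq:layer}
f_Q\ge f(x')-h.
\end{equation}
This is trivial if $Q$ misses $\M$. Otherwise, if $x_Q\in B$, then $f(x')\le f(x_Q)\le f_Q+h$. If $x_Q\notin B$, the segment in Lemma~\ref{lem:probe} meets $\partial B\cap\M$, and~\eqref{eq:inv} gives $f_Q>f(x)\ge f(x')$.

Suppose that $\Descend(x',2h)$ does not stop the algorithm, and returns $x^+$. On its path $f\le f(x')+h\le f(x)+h$, so the path stays in $B$ by~\eqref{eq:inv}. By~\eqref{eq:layer}, we have $f\ge f(x')-h>f(x^+)+h$ on the feasible part of every probed cell. If $n\le3$ this is a contradiction, because $x^+$ lies in a probed cell. If $n\ge4$, the probed cells cover $W$, so~\eqref{eq:inv} holds for $x^+$ and the side of $W$ containing it.

Each round multiplies a longest side of $B$ by at most $3/4$. The algorithm therefore stops within $O(1+\log N)$ rounds. Since $(d-1)/2\le d-2$, its cost, including the construction of $P$, is
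\begin{equation}\label{eq:costI}
\tO\Big(N^{d-2}+\frac X{N^\alpha}\Big)\text{ LMO calls},\qquad
\tO\Big(N^{d-1}+X+\frac{X^2}{N^\alpha}\Big)\text{ FO calls}.
\end{equation}

\emph{Option II.} This follows the sample-and-explore scheme of \citet{OPW}. Let $\omega$ be the smallest $f_Q$ over the sampled cells, or $+\infty$ if none is sampled. Let $Y$ be the number of cells with $f_Q<\omega$. Fix in advance an ordering of the cells by increasing $f_Q$. Then $Y$ is at most the number of cells that precede the first sampled one, so $\mathbb E Y\le1/q$. We have $f(x')\le\omega+h$. If line~\ref{line:first} does not stop the algorithm, it therefore gives a point $x$ with $f(x)+2h<\omega$.

Call a cell \emph{explored} if it is probed in line~\ref{line:explore}, and \emph{low} if that probe returns a point with $f(x_Q)\le f(x)+2h$. A low cell touches a cell that contains its point $x_Q$, and the latter cell is counted by $Y$. So there are at most $3^dY$ low cells and at most $1+9^dY$ explored cells.

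We show that the last call to $\Descend$ stops the algorithm. Suppose instead that it returns $x^+$ with $f(x^+)<f(x'')-h$. On its path $f\le f(x'')+h\le f(x)+h$. Any explored cell $Q$ meeting the path thus has $f(x_Q)\le f_Q+h\le f(x)+2h$. It is low, so all cells touching it are explored.

The start $x''$ of the path lies in an explored cell, because it is either $x$ or the point returned by a low cell. Since the path is connected, every cell meeting it is explored. For a cell $Q$ containing $x^+$, we obtain $f(x^+)\ge f_Q\ge f(x_Q)-h\ge f(x'')-h$, a contradiction.

In expectation, the sample contains $qN^d$ cells, of which $O(qN^{d-1})$ are boundary cells. The cost of building $P$ is absorbed because $qN^{d-1}+1/q\ge N^{(d-1)/2}$. The expected cost is thus
\begin{equation}\label{eq:costII}
\tO\Big(qN^{d-1}+\frac1q+\frac X{N^\alpha}\Big)\text{ LMO calls},\qquad
\tO\Big(qN^{d}+\frac1q+X+\frac{X^2}{N^\alpha}\Big)\text{ FO calls}.
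\end{equation}

\emph{Parameters.} Take $k$ as in the theorem, and $q:=N^{-k}$ in Option~II. For (i), all counts in~\eqref{eq:costI} and~\eqref{eq:costII} are $\tO(N^k+X+X^2/N^\alpha)$. Choose $N:=\lceil X^{2/(k+\alpha)}\rceil$; the term $X$ is dominated because $k\ge\alpha$. For (ii), the LMO count is $\tO(N^k+X/N^\alpha)$ and the FO count is $\tO(N^{k+1}+X+X^2/N^\alpha)$. Choose $N:=\lceil X^{1/(k+\alpha)}\rceil$ and note that $N^{k+1}=O(X)$.
\end{proof}

We now show that the four exponents of case (a) cannot be improved. We rely on the following result from a recent preprint \citep[Theorems~1 and~2]{OPW}. Let $\psi$ range over the functions with $1$-Lipschitz gradient on $[0,1]^m$. Let $\rho_\psi(x)$ be the distance from $-\nabla\psi(x)$ to the normal cone of the cube at $x$. For fixed $m$, and up to powers of $\log(1/\delta)$, the worst-case number of value-and-gradient queries needed to find $x$ with $\rho_\psi(x)\le\delta$ is
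\begin{equation}\label{eq:OPW}
\tOm\big(\delta^{-2(m-1)/(m+1)}\big)\ \ \text{(deterministic, $m\ge4$)},\qquad
\tOm\big(\delta^{-2m/(m+4)}\big)\ \ \text{(randomized, $m\ge6$)}.
\end{equation}
Here and below, a randomized algorithm must succeed with probability at least $2/3$ on every instance, and its calls are counted in expectation.

\begin{theorem}[Optimality]\label{thm:lower}
Consider any algorithm that finds $x\in\M$ with $g(x)\le\epsilon$ on all instances in $\R^d$ with $\bar C_f\le1$ and $G=1$. As $\epsilon\to0$, its worst-case cost satisfies the following.
\begin{enumerate}
\item[(i)] It makes $\tOm(\epsilon^{-2(d-1)/(d+1)})$ FO calls if it is deterministic and $d\ge4$, and $\tOm(\epsilon^{-2d/(d+4)})$ if it is randomized and $d\ge6$. This holds for each fixed convex body $\M$, even if LMO calls are free.
\item[(ii)] It makes $\tOm(\epsilon^{-(d-2)/d})$ LMO calls if it is deterministic and $d\ge5$, and $\tOm(\epsilon^{-(d-1)/(d+3)})$ if it is randomized and $d\ge7$. This holds for one fixed concave quadratic $f$, even if FO calls are free.
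\end{enumerate}
\end{theorem}

For (i) we hide $\psi$ in the objective. For (ii) we hide it in the boundary of $\M$, where the gap controls a \emph{squared} gradient norm in $d-1$ variables.

\begin{proof}
It suffices to build instances with $\bar C_f,G=O(1)$, since $f$ can be rescaled by a constant.

\emph{Removing the cube constraints.} For $v\in\R^m$, let $H(v):=\min_{x\in[0,1]^m}\{\psi(x)+|x-v|^2\}$ be the Moreau envelope. The inner problem is $1$-strongly convex. Its solution $x(v)$ is the fixed point of the $\frac12$-contraction $x\mapsto\Pi(v-\frac12\nabla\psi(x))$, where $\Pi$ is the projection on the cube. Hence $x(v)$ is $2$-Lipschitz in $v$, and $\nabla H(v)=2(v-x(v))$ is $6$-Lipschitz.

Fix $\eta\in(0,\frac12)$. After a step of the contraction, the residual $\rho$ of the inner problem is at most the length of that step. Starting from the origin, $O(\log(1/\eta))$ queries to $\psi$ thus give a point $\tilde x(v)$ with inner residual at most $\eta$. By strong convexity, $|\tilde x(v)-x(v)|\le\eta$, and the inner value at $\tilde x(v)$ is within $\eta^2/2$ of $H(v)$. Moreover,
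\begin{equation}\label{eq:recover}
\rho_\psi(\tilde x(v))\le2|v-\tilde x(v)|+\eta\le|\nabla H(v)|+3\eta.
\end{equation}

We need a version of $H$ that can be evaluated exactly. For $w\in\eta\mathbb Z^m$, define the affine function
\[
T_w(v):=\psi(\tilde x(w))+|\tilde x(w)-w|^2+2\ip{w-\tilde x(w)}{v-w}.
\]
Let $\chi$ be a smooth compactly supported function whose integer translates sum to one, and put $E(v):=\sum_w\chi((v-w)/\eta)\,T_w(v)$. Fix $v$, and let $T$ be the tangent affine function of $H$ at $v$. Only $O(1)$ terms are active near $v$, and they satisfy $|T_w(v)-T(v)|=O(\eta^2)$ and $|\nabla T_w-\nabla T|=O(\eta)$. Differentiating the identity $E-T=\sum_w\chi((\cdot-w)/\eta)(T_w-T)$ at $v$ gives
\begin{equation}\label{eq:E}
|\nabla E(v)-\nabla H(v)|=O(\eta),\qquad \|\nabla^2E(v)\|=O(1).
\end{equation}
The exact value and gradient of $E$ at any point cost $O(\log(1/\eta))$ queries to $\psi$.

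\emph{Proof of (i).} Take $m=d$, $\eta=\epsilon$ and $f=E$. After an affine map, $\M$ contains $[-1,2]^d$ and has diameter $O(1)$. Then $\bar C_f,G=O(1)$. If $\nabla H(v)\neq0$, the point $s:=x(v)-\nabla H(v)/|\nabla H(v)|$ lies in $\M$ and satisfies $\ip{\nabla H(v)}{v-s}\ge|\nabla H(v)|$. Hence $g(v)\ge|\nabla H(v)|-O(\epsilon)$ for all $v\in\M$. By~\eqref{eq:recover}, a point of gap at most $\epsilon$ yields a point with $\rho_\psi=O(\epsilon)$. Each FO call is simulated with $O(\log(1/\epsilon))$ queries to $\psi$, so~\eqref{eq:OPW} gives the claim.

\emph{Proof of (ii).} Take $m=d-1$ and $\eta=\sqrt\epsilon$. The function $U(v):=E(v)-E(0)-|v|^2$ has gradient $-2x(v)+O(\eta)=O(1)$, so $|U(v)|=O(|v|)$. Let $\zeta$ be a smooth function equal to $1$ for $|v|\le1$ and to $0$ for $|v|\ge2$, and put
\[
\tilde E(v):=|v|^2+\zeta(v/R)\,U(v).
\]
The gradient and Hessian of the second term are $O(1)$, uniformly in $R\ge1$. Fix a constant $R$ so large that $|\nabla\tilde E(v)|\ge1$ whenever $|v|\ge R$. Then fix a constant $\beta>0$ with $\beta\|\nabla^2\tilde E\|\le\frac12$ everywhere. Both constants depend only on $d$. Define
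\[
\sigma(v):=\tfrac12|v|^2-\beta\tilde E(v),\qquad a:=1-2\beta\in[\tfrac12,1).
\]
The Hessian of $\sigma$ lies between $\frac12I$ and $\frac32I$, and $\sigma(v)=a|v|^2/2$ for $|v|\ge2R$. So $\nabla\sigma$ is a bijection of $\R^m$ that maps the ball of radius $2R$ onto the ball of radius $2aR$. The convex conjugate satisfies $\sigma^*\ge-\sigma(0)=0$, and $\sigma^*(y)=|y|^2/(2a)$ for $|y|\ge2aR$. With $Z:=2aR^2$, the set $\{\sigma^*\le Z\}$ is therefore the ball of radius $2aR$. Our instance is
\[
\M:=\{(y,z)\in\R^m\times\R:\ \sigma^*(y)\le z\le Z\},\qquad f(y,z):=z-\tfrac12|y|^2,\qquad x^{(0)}:=(0,Z).
\]
It lies in a ball of radius $O(1)$ about the origin, so $\bar C_f,G=O(1)$.

We can simulate its LMO. For a query $(-v,1)$ with $|v|\le2R$, the minimum equals $-\sigma(v)$ and is attained at
\[
\big(\nabla\sigma(v),\ \ip{v}{\nabla\sigma(v)}-\sigma(v)\big)\in\M.
\]
Any query that is not a positive multiple of one of these is a non-negative combination of $(0,-1)$ and some $(-v,1)$ with $|v|=2R$. The point $(av,Z)$ minimizes both of these directions, so it is a valid answer. Each LMO call thus costs $O(\log(1/\epsilon))$ queries to $\psi$, and FO calls cost none.

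Finally, let $(y,z)\in\M$. Then $|y|\le2R$ and $\nabla f(y,z)=(-y,1)$, so
\[
g(y,z)=z-|y|^2+\sigma(y)\ge\sigma^*(y)+\sigma(y)-|y|^2\ge\tfrac13|y-\nabla\sigma(y)|^2=\tfrac{\beta^2}{3}|\nabla\tilde E(y)|^2.
\]
The second inequality follows by inserting $\sigma(y+w)\le\sigma(y)+\ip{\nabla\sigma(y)}{w}+\frac34|w|^2$ in the definition of $\sigma^*(y)$ and maximizing over $w$. A gap of at most $\epsilon$ thus forces $|\nabla\tilde E(y)|=O(\sqrt\epsilon)$. For small $\epsilon$ this implies $|y|<R$, where $\nabla\tilde E=\nabla E$. By~\eqref{eq:E} and~\eqref{eq:recover}, we get $\rho_\psi(\tilde x(y))=O(\sqrt\epsilon)$. Applying~\eqref{eq:OPW} with $m=d-1$ and $\delta=O(\sqrt\epsilon)$ completes the proof.
\end{proof}

We do not claim optimality in case (b), or in dimensions below those listed in Theorem~\ref{thm:lower}. We also leave open whether a single run can attain the optimal FO and LMO exponents together.

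\section{Related work}

\paragraph{FW methods.}
The bound~\eqref{eq:old} of \citet{LJ} has been extended to backtracking and auto-conditioned step sizes, with the same exponent \citep{PNAJ,GSH}. Conditional gradient sliding \citep{QLX} aims at saving gradient evaluations. \citet{RWM} give an $O(1/t)$ rate for non-convex objectives with high probability, but require a strongly convex domain. We know of no earlier guarantee of $o(1/\epsilon)$ LMO calls for smooth non-convex objectives on general domains. Reusing stored LMO answers, as we do in Lemma~\ref{lem:descend}, is the idea behind the lazy methods of \citet{BPZ}.

\paragraph{Barrier and cutting-plane methods.}
Lemma~\ref{lem:descend} is a tool here, assembled from classical parts: the universal barrier \citep{NN} and the volume argument of the center-of-gravity method \citep{Gr}. Using a barrier potential to reach approximate stationarity in about $1/\epsilon$ rounds goes back to the work of \citet{Ye} on non-convex quadratic programs. Polylogarithmic bounds for convex problems, such as~\eqref{eq:convex}, are known from the equivalence of optimization and separation \citep{GLS}; see \citet{Log} for a recent treatment with an exact LMO.

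\paragraph{Unconstrained gradient methods.}
On the whole space, order $\epsilon^{-2}$ gradient evaluations are necessary in high dimension \citep{CDHS}. Up to logarithms, they are necessary already in every fixed dimension $d\ge6$ \citep{OPW}. The saving in FO calls in Theorem~\ref{thm:upper} thus depends on the compactness of $\M$, which the FW setting always provides.

\paragraph{Constrained gradient methods.}
The closest earlier results concern the cube, where the domain is known and only FO calls are counted. \citet{Va} obtained the exponent $2d/(d+2)$ by starting a descent from a grid search. \citet{BM} improved it to $2(d-1)/(d+1)$ with cut and flow. \citet{OPW} obtained $2d/(d+4)$ by randomization, gave better randomized bounds for $3\le d\le5$, and proved the lower bounds~\eqref{eq:OPW}. The search patterns of our two options come from these last two papers, and have discrete ancestors in \citet{LTT} and \citet{Al}. Our additions are the treatment of an arbitrary body known only through its LMO, including the case where only $C_f$ is finite, the confinement of the search's LMO calls to $O(N^{d-1})$ boundary cells, and the reductions showing that the resulting exponents are optimal for the FW gap.

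\begin{thebibliography}{99}
\small
\bibitem[Aldous(1983)]{Al} D.~Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Annals of Probability}, 1983.
\bibitem[arXiv:2612.41315(2026)]{Log} Logarithmic oracle complexity for convex minimization with linear oracles. Preprint, arXiv:2612.41315.
\bibitem[Betke and Henk(1993)]{BH} U.~Betke and M.~Henk. Approximating the volume of convex bodies. \emph{Discrete \& Computational Geometry}, 1993.
\bibitem[Braun et~al.(2017)]{BPZ} G.~Braun, S.~Pokutta and D.~Zink. Lazifying conditional gradient algorithms. In \emph{ICML}, 2017.
\bibitem[Bronshtein and Ivanov(1975)]{BI} E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 1975.
\bibitem[Bubeck and Mikulincer(2020)]{BM} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. In \emph{COLT}, 2020.
\bibitem[Carmon et~al.(2020)]{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
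\bibitem[Frank and Wolfe(1956)]{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 1956.
\bibitem[Giang-Tran et~al.(2026)]{GSH} K.-H. Giang-Tran, S.~Shafiee and N.~Ho-Nguyen. Auto-conditioned Frank-Wolfe algorithms. arXiv:2605.15512.
\bibitem[Gr\"otschel et~al.(1988)]{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Gr\"unbaum(1960)]{Gr} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 1960.
\bibitem[Lacoste-Julien(2016)]{LJ} S.~Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.
\bibitem[Llewellyn et~al.(1989)]{LTT} D.~C. Llewellyn, C.~Tovey and M.~Trick. Local optimization on graphs. \emph{Discrete Applied Mathematics}, 1989.
\bibitem[Nesterov and Nemirovskii(1994)]{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
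\bibitem[Ou et~al.(2026)]{OPW} W.~Ou, A.~Paudice and X.~Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\bibitem[Pedregosa et~al.(2020)]{PNAJ} F.~Pedregosa, G.~Negiar, A.~Askari and M.~Jaggi. Linearly convergent Frank-Wolfe with backtracking line-search. In \emph{AISTATS}, 2020.
\bibitem[Qu et~al.(2018)]{QLX} C.~Qu, Y.~Li and H.~Xu. Non-convex conditional gradient sliding. In \emph{ICML}, 2018.
\bibitem[Rector-Brooks et~al.(2019)]{RWM} J.~Rector-Brooks, J.-K. Wang and B.~Mozafari. Revisiting projection-free optimization for strongly convex constraint sets. In \emph{AAAI}, 2019.
\bibitem[Vavasis(1993)]{Va} S.~A. Vavasis. Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 1993.
\bibitem[Ye(1998)]{Ye} Y.~Ye. On the complexity of approximating a KKT point of quadratic programming. \emph{Mathematical Programming}, 1998.
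\end{thebibliography}
\end{document}
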